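# A short proof that $n$ dual solutions give arc-consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced cost filtering removes a value when a dual solution shows that it is too expensive, but one dual solution may miss some inconsistent values. Claus, Cambazard, Apeloig and Hoppenot analysed this filtering for constraints with assignment costs and an ideal linear formulation. They characterized exact reduced costs by complementary slackness. They also proved that $n$ dual solutions give all of them, where $n$ is the number of variables, and that this bound is sharp. We give a shorter proof of these results from the duality gap identity and strong duality. The main step shifts the right-hand side of the formulation. Every optimal dual solution of the shifted program is exact on a whole domain, so one argument gives both the existence theorem and the algorithm. The same identity leads to a linear-time arc-consistency algorithm for weighted stable sets in chordal graphs.

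## 1. Introduction

Reduced costs have been used to discard variables since Dantzig et al. (1954), and Focacci et al. (1999) applied them to global constraints. The values removed depend on the dual solution at hand, which has led several authors to search the dual space (Sellmann, 2004; Bajgiran et al., 2017). Strong fixing does so completely, at the price of one linear program (LP) per variable and bound (D'Ambrosio et al., 2024; Yamagishi et al., 2026).

Fewer LPs are needed when the convex hull of the solutions is known. German et al. (2017) obtain arc-consistency (AC) with one LP for constraints without costs. Claus et al. (2020) treat the weighted alldifferent constraint, and Claus et al. (2022), cited below as [CCAH], treat every constraint with assignment costs. Call a reduced cost *exact* if it equals the increase of the optimum caused by imposing the value. The main result of [CCAH] has three parts.

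- **(A)** One optimal dual solution is exact on any given set of pairwise incompatible values. The exact increases are found by solving one LP (their Property 2, Corollary 2 and Property 7).
- **(B)** Exactness is characterized by the complementary slackness conditions with one condition left out (their Theorem 2 and Corollary 1).
- **(C)** All exact reduced costs are given by $n$ optimal dual solutions, and $n$ may be needed (their Properties 5 and 6).

We prove (A), (B) and (C) under the same hypotheses, as Theorems 1, 2 and 3. The proofs in [CCAH] are the only ones we know at this generality. They reach (A) through three successive programs. The first has modified costs that contain the unknown increases, the second is restricted to the optimal dual face, and the third averages the reduced costs. We analyse the averaged program directly, as the dual of the original formulation with a shifted right-hand side, and the first two programs are no longer needed. For (B), we replace the dual of the restricted problem and the two separate implications by one equation. For (C), an instance with only two solutions gives a stronger lower bound.

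Several ingredients come from earlier work. The averaged objective is that of [CCAH], with its weight left free here, and for a single value of weight one it is the strong fixing objective. Inequality (2) below is implicit in their modified costs, and it corresponds to cost projection in soft arc-consistency (Cooper et al., 2010). The shift follows a principle of parametric programming: a dual solution that is optimal inside an interval where the optimal value is linear is optimal on the whole interval (see Adler and Monteiro, 1992). None of these works is used as a lemma.

Sections 2 and 3 fix the notation. Section 4 contains the proofs and Section 5 the resulting algorithm. Section 6 revisits the application of [CCAH] to chordal graphs.

## 2. Preliminaries on arc-consistency

Let $C$ be a constraint on variables $X_1,\dots,X_n$ with finite domains $D(X_i)$. A **pair** is a couple $ij$ with $j\in D(X_i)$. We write $B$ for the set of pairs and $e,f$ for its elements. A **support** is a solution of $C$ within the domains. We identify it with its characteristic vector and write $\mathcal S\subseteq\{0,1\}^B$ for the set of supports. As in [CCAH], the constraint without costs is already arc-consistent.

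**Assumption 1.** Every pair belongs to a support.

Given costs $c=(c_e)_{e\in B}$, the weighted constraint requires $x\in\mathcal S$ and $cx\le Z$, where the variable $Z$ has upper bound $\overline Z$. Put
$$z^*=\min\{cx: x\in\mathcal S\},\qquad z^*_{|e}=\min\{cx:x\in\mathcal S,\ x_e=1\},\qquad R_e=z^*_{|e}-z^*\ge0 .$$
To enforce AC, one fails if $z^*>\overline Z$. Otherwise one removes the values of $Z$ below $z^*$ and the pairs with $z^*_{|e}>\overline Z$. One pass is enough, since a support of cost at most $\overline Z$ loses none of its pairs.

## 3. Linear programs of weighted constraints

We are given an **ideal formulation**, that is, a description
$$L=\{x\ge0: Ax\ge b\}=\operatorname{conv}(\mathcal S).$$
Equations are written as two inequalities. The primal and dual programs are
$$(\mathcal P)\quad \min\{cx:x\in L\},\qquad\qquad(\mathcal D)\quad\max\{ub: uA\le c,\ u\ge0\}.$$
Adding $x_e=1$ to $(\mathcal P)$ gives $(\mathcal P_{|e})$. Its value is $z^*_{|e}$, because a convex combination of supports has $x_e=1$ only if all the supports used contain $e$.

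The only outside result needed for (A), (B) and (C) is the following.

**Strong duality** (Schrijver, 1998, Section 7.4). *For any vector $\beta$, if $\min\{cy:Ay\ge\beta,\ y\ge0\}$ has an optimal solution, then so does $\max\{u\beta:uA\le c,\ u\ge0\}$, and the two values are equal.*

A **dual solution** is a feasible point $u$ of $(\mathcal D)$. By strong duality, it is optimal if and only if $ub=z^*$. Its **reduced costs** are $r(u)=c-uA\ge0$. An optimal $u$ is **exact** on $e$ if $r_e(u)=R_e$. Expanding $r(u)$ gives the duality gap identity
$$cx-ub=\sum_{e\in B}r_e(u)\,x_e+\sum_i u_i\,(Ax-b)_i. \tag{1}$$
All terms on the right are nonnegative when $x\in L$ and $u$ is a dual solution.

**Property 1.** *Every dual solution $u$ satisfies $ub\le z^*$, and $ub+r_e(u)\le z^*_{|e}$ for all $e\in B$.*

*Proof.* Apply (1) to a cheapest support, and then to a cheapest support containing $e$. ∎

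We therefore say that $u$ **filters** $e$ if $ub+r_e(u)>\overline Z$.

## 4. Analysis

Two pairs are **incompatible** if no support contains both. For a nonempty set $\mathcal I\subseteq B$ and $0<\varepsilon\le1/|\mathcal I|$, consider
$$(\mathcal D_{\mathcal I,\varepsilon})\qquad\max\Big\{ub+\varepsilon\sum_{e\in\mathcal I}r_e(u)\ :\ uA\le c,\ u\ge0\Big\}.$$
The objective is a weighted mean of the lower bounds in Property 1. We show that maximizing the mean makes each of them tight.

**Theorem 1** (Incompatible pairs). *Let the pairs of $\mathcal I$ be pairwise incompatible. Then $(\mathcal D_{\mathcal I,\varepsilon})$ has an optimal solution, and each optimal solution $u$ satisfies*
$$ub+r_e(u)=z^*_{|e}\qquad\text{for all } e\in\mathcal I .$$
*If $\varepsilon<1/|\mathcal I|$, then moreover $u$ is optimal for $(\mathcal D)$, and so it is exact on all of $\mathcal I$.*

*Proof.* Let $p$ be the vector equal to $\varepsilon$ on $\mathcal I$ and to $0$ elsewhere. The objective is $cp+u(b-Ap)$. Hence $(\mathcal D_{\mathcal I,\varepsilon})$ is the dual of $cp+\min\{cy:Ay\ge b-Ap,\ y\ge0\}$, which the substitution $x=p+y$ turns into
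$$\min\{cx:x\in L,\ x\ge p\}.$$
This program is feasible: choose one support through each pair of $\mathcal I$ and take their mean. As $L$ is compact, it has an optimal solution $\bar x$. By strong duality, $(\mathcal D_{\mathcal I,\varepsilon})$ attains its optimum, and the value is $c\bar x$.

A support contains at most one pair of $\mathcal I$. It costs at least $z^*+R_e$ if it contains $e$, and at least $z^*$ in any case. So the inequality
$$cx\ \ge\ z^*+\sum_{e\in\mathcal I}R_e\,x_e \tag{2}$$
holds on $\mathcal S$, and therefore on $L$. Since $\bar x\ge p$, every optimal $u$ satisfies
$$ub+\varepsilon\sum_{e\in\mathcal I}r_e(u)=c\bar x\ge z^*+\varepsilon\sum_{e\in\mathcal I}R_e .$$
Rearranged, this reads
$$\big(1-\varepsilon|\mathcal I|\big)\,\big[z^*-ub\big]+\varepsilon\sum_{e\in\mathcal I}\big[z^*_{|e}-ub-r_e(u)\big]\le0 .$$
Every square bracket is nonnegative by Property 1, so those with a positive coefficient are zero. ∎

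The case $\varepsilon=1/|\mathcal I|$ is Property 7 of [CCAH]. Any smaller $\varepsilon$ gives their Corollary 2, and a singleton $\mathcal I$ then gives their Property 3.

**Example 1.** The constraint MinWAllDiff requires distinct values. With $n$ values in all, $(\mathcal P)$ is the assignment problem. Let $\mathcal I$ consist of the $d$ pairs of $X_k$, and take $\varepsilon=1/(d+1)$. The shifted program is a transportation problem with the original costs. In it $X_k$ supplies $1/(d+1)$, each value of $D(X_k)$ demands $d/(d+1)$, and all other supplies and demands are $1$. Any optimal potentials for this problem are optimal for the assignment problem and exact on all the pairs of $X_k$.

We now decide which reduced costs of a given optimal dual solution are exact. Following [CCAH], $x$ and $u$ satisfy the **$e$-excluded complementary slackness conditions** if $r_f(u)x_f=0$ for all $f\ne e$ and $u_i(Ax-b)_i=0$ for all rows $i$.

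**Theorem 2** (AC complementary slackness). *Let $x$ be feasible for $(\mathcal P_{|e})$ and let $u$ be optimal for $(\mathcal D)$. Then $x$ and $u$ satisfy the $e$-excluded conditions if and only if $x$ is optimal for $(\mathcal P_{|e})$ and $r_e(u)=R_e$.*

*Proof.* With $x_e=1$ and $ub=z^*$, identity (1) becomes
$$\big[cx-z^*_{|e}\big]+\big[R_e-r_e(u)\big]=\sum_{f\ne e}r_f(u)\,x_f+\sum_iu_i\,(Ax-b)_i .$$
The first bracket is nonnegative because $x$ is feasible, and the second by Property 1. All terms on the right are nonnegative too. So both brackets vanish if and only if every term on the right vanishes. ∎

Since $(\mathcal P_{|e})$ has an optimal solution, it follows that $u$ is exact on $e$ if and only if some feasible solution of $(\mathcal P_{|e})$ satisfies the $e$-excluded conditions with $u$. This completes (B).

The proof of Theorem 1 also identifies all the sets on which one dual solution can be exact.

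**Corollary 1** (Simultaneous exactness). *For any nonempty $\mathcal I\subseteq B$, some optimal dual solution is exact on all of $\mathcal I$ if and only if every support satisfies (2).*

*Proof.* The proof of Theorem 1 uses incompatibility only to obtain (2). Conversely, for an optimal $u$ that is exact on $\mathcal I$, identity (1) implies (2). ∎

In particular, suppose one optimal $u$ is exact on distinct pairs $e$ and $f$ with $R_e,R_f>0$. Then $(\mathcal P_{|e})$ and $(\mathcal P_{|f})$ have no common optimal solution, since (2) would give $R_e\ge R_e+R_f$ there. This is Theorem 3 of [CCAH].

**Theorem 3** (Number of dual solutions). *There is a family of at most $n$ optimal dual solutions such that every pair is exact in one of them. For each $n\ge2$, there is an instance of MinWAllDiff for which no smaller family has this property. On that instance, $n$ dual solutions are needed even to filter the inconsistent pairs, whether or not these solutions are optimal.*

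*Proof.* The pairs of one variable are pairwise incompatible. Applying Theorem 1 to each variable gives the family.

For the lower bound, take indices modulo $n$ and set
$$D(X_i)=\{i,i+1\},\qquad c_{i,i}=0,\qquad c_{i,i+1}=1,\qquad\overline Z=n-1 .$$
If $X_i=i+1$, then $X_{i+1}=i+2$. So the only supports are the identity, of cost $0$, and the cyclic shift, of cost $n$. Each of the $n$ pairs of the cyclic shift is inconsistent, and it is filtered by any optimal solution that is exact on it.

Suppose that a dual solution $u$ filters two of these pairs, $e$ and $f$. Identity (1) at the cyclic shift gives $ub+r_e(u)+r_f(u)\le n$, and Property 1 gives $ub\le0$. Adding them,
$$2(n-1)<\big(ub+r_e(u)\big)+\big(ub+r_f(u)\big)\le n,$$
which is false for $n\ge2$. Each dual solution thus filters at most one of the $n$ pairs. ∎

## 5. An LP based algorithm

Theorem 1 is constructive, since $(\mathcal D_{\mathcal I,\varepsilon})$ involves neither $z^*$ nor the $R_e$. It gives the following variant of Algorithm 1 of [CCAH]. The input is a cover of $B$ by nonempty sets of pairwise incompatible pairs, by default the $n$ domains.

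**Algorithm 1.**

1. For each set $\mathcal I$ of the cover:
   - Compute an optimal solution $u$ of $(\mathcal D_{\mathcal I,\varepsilon})$ with $\varepsilon=1/(|\mathcal I|+1)$.
   - Fail if $ub>\overline Z$. Otherwise remove the values of $Z$ below $ub$.
   - Mark every pair of $B$ that $u$ filters.
2. Remove the marked pairs.

By Property 1, only inconsistent pairs are marked. By Theorem 1, $ub=z^*$ in every round, and each inconsistent pair is marked at the latest when its own set is treated. The algorithm therefore enforces AC with one LP per set.

## 6. Application to weighted stable sets in chordal graphs

Let $G$ be a chordal graph with $n$ vertices, edge set $E$ and vertex weights $w_v$. The constraint MaxWIS requires 0/1 variables $X_v$ to describe a stable set of weight at least $Z$. Theorem 4 of [CCAH] enforces AC in time $O(|\mathcal Q||E|)$, by running the algorithm of Frank (1976) once for each member of the set $\mathcal Q$ of maximal cliques.

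One run is enough if it is followed by a backward sweep. The sweep specializes the propagation of max-marginals on a junction tree (Dawid, 1992), and it is justified by identity (1) written for stable sets.

**Theorem 4.** *On a chordal graph, AC for MaxWIS can be enforced in $O(n+|E|)$ operations.*

*Proof.* We may assume that all domains are $\{0,1\}$. Indeed, we can set to $0$ the neighbours of the vertices fixed to $1$, failing on a conflict, and delete all fixed vertices while accounting for their weight. The graph remains chordal.

Number the vertices $1,\dots,n$ so that the set $K_v$ of neighbours of $v$ numbered after $v$ is always a clique. Such an ordering exists and is found in linear time (Tarjan and Yannakakis, 1984). Frank's forward phase computes, for $v=1,\dots,n$,
$$w'_v=w_v-\sum_{t:\,v\in K_t}u_t,\qquad u_v=\max(w'_v,0),\qquad r_v=\max(-w'_v,0).$$
Thus $w_v+r_v$ is the sum of the $u_t$ with $v\in K_t\cup\{t\}$. Summing over a stable set $S$, which meets each clique at most once, gives
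$$\sum_vu_v-w(S)=\sum_v\ell_v(S),\qquad
\ell_v(S)=\begin{cases}r_v&\text{if }v\in S,\\ 0&\text{if }S\text{ meets }K_v,\\ u_v&\text{otherwise.}\end{cases}$$
Call this quantity the *loss* of $S$. The term $\ell_v(S)$ is nonnegative and depends only on $S\cap\{v,\dots,n\}$.

A stable set contained in $\{v+1,\dots,n\}$ can be completed with $\ell_t=0$ for all $t\le v$. To do so, for $t=v,\dots,1$, add $t$ exactly when $u_t>0$ and the current set misses $K_t$. Taking $v=n$ shows that the maximum weight is $z^*=\sum_vu_v$.

Let $R_{v1}$ be the least loss of a stable set containing $v$, and $R_{v0}$ that of a stable set omitting $v$. Let $g_v$ be the least loss of a stable set missing $K_v$, and $h_v$ that of a stable set missing $K_v\cup\{v\}$. Then
$$R_{v1}=g_v+r_v,\qquad h_v=g_v+u_v,\qquad R_{v0}=\min\Big(h_v,\ \min_{t\in K_v}R_{t1}\Big). \tag{3}$$
For the first two equations, consider stable sets missing $K_v$. The part of such a set after $v$ leaves us free to take $v$, at loss $r_v$, or to omit it, at loss $u_v$. The vertices before $v$ can then be completed at no loss, and $\min(r_v,u_v)=0$. For the third equation, a stable set omits $v$ exactly when it misses $K_v\cup\{v\}$ or contains a vertex of $K_v$.

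If $K_v$ is empty, then $g_v=0$. Otherwise let $q$ be the first vertex of $K_v$, so that $K_v$ lies in the clique $K_q\cup\{q\}$. A stable set misses $K_v$ exactly when it misses this clique or contains a vertex of $K_q\setminus K_v$. Hence
$$g_v=\min\Big(h_q,\ \min_{t\in K_q\setminus K_v}R_{t1}\Big). \tag{4}$$
Empty minima are $+\infty$.

Evaluate (4) and then (3) for $v=n,\dots,1$. At step $v$, also build a binary min-heap on $K_v$ with keys $R_{t1}$, in time $O(|K_v|+1)$ (Floyd, 1964). For the inner minimum in (4), mark the vertices of $K_v$ and explore the heap of $K_q$ from its root, descending only through marked nodes. Each unmarked node is reached or lies below an unmarked node that is reached, so the minimum is found. At most $2|K_v|+1$ nodes are visited. Since $\sum_v|K_v|=|E|$, the total time is linear.

Finally, let $\underline Z$ be the lower bound of $Z$. Fail if $z^*<\underline Z$. Otherwise remove the values of $Z$ above $z^*$, and remove $j$ from $D(X_v)$ whenever $z^*-R_{vj}<\underline Z$. ∎

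## Conclusion

The main results of [CCAH] follow from the duality gap identity and strong duality for a shifted right-hand side. The identity gives the characterization of exact reduced costs and the lower bound. The shift gives the $n$ dual solutions together with the LPs that compute them.

## References

Adler, I., Monteiro, R.D.C. (1992). A geometric view of parametric linear programming. *Algorithmica* 8, 161–176.

Bajgiran, O.S., Cire, A.A., Rousseau, L.-M. (2017). A first look at picking dual variables for maximizing reduced cost fixing. *CPAIOR 2017*.

Claus, G., Cambazard, H., Jost, V. (2020). Analysis of reduced costs filtering for alldifferent and minimum weight alldifferent global constraints. *ECAI 2020*.

[CCAH] Claus, G., Cambazard, H., Apeloig, H., Hoppenot, P. (2022). Arc-consistency with linear programming reduced costs (applied to stable set in chordal graphs). arXiv:2207.10325. Statement numbers refer to this version. An earlier version, by Claus, Cambazard and Jost, is hal-03728504.

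Cooper, M.C., de Givry, S., Sanchez, M., Schiex, T., Zytnicki, M., Werner, T. (2010). Soft arc consistency revisited. *Artificial Intelligence* 174, 449–478.

D'Ambrosio, C., Fampa, M., Lee, J., Sinnecker, F. (2024). On a geometric graph-covering problem related to optimal safety-landing-site location. *ISCO 2024*.

Dantzig, G., Fulkerson, R., Johnson, S. (1954). Solution of a large-scale traveling-salesman problem. *Operations Research* 2, 393–410.

Dawid, A.P. (1992). Applications of a general propagation algorithm for probabilistic expert systems. *Statistics and Computing* 2, 25–36.

Floyd, R.W. (1964). Algorithm 245: Treesort 3. *Communications of the ACM* 7, 701.

Focacci, F., Lodi, A., Milano, M. (1999). Cost-based domain filtering. *CP 1999*.

Frank, A. (1976). Some polynomial algorithms for certain graphs and hypergraphs. *Proceedings of the Fifth British Combinatorial Conference*, 211–226.

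German, G., Briant, O., Cambazard, H., Jost, V. (2017). Arc consistency via linear programming. *CP 2017*.

Schrijver, A. (1998). *Theory of Linear and Integer Programming*. Wiley.

Sellmann, M. (2004). Theoretical foundations of CP-based Lagrangian relaxation. *CP 2004*.

Tarjan, R.E., Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13, 566–579.

Yamagishi, P.M.F., Fampa, M., Lee, J. (2026). The dual-path fixing strategy and its application to the set-covering problem. *SEA 2026*; arXiv:2601.20977.
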